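# Estimating a network from noisy realizations when the noise has no structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that estimate a binary network from several noisy copies usually assume that the error rates are constant on communities and equal across copies. We ask how many copies are needed when every edge of every copy has its own error probability, known only to be at most $1/2-\delta$. Deciding a single edge takes on the order of $\delta^{-2}$ copies, but the large-scale structure of the network can be recovered from far fewer. For small $\delta$, we find the exact limit of the minimax error in spectral norm and a sharp threshold for community recovery. For very large networks, the critical number of copies is asymptotic to $\sigma/(2\delta)$ if all copies share their error rates, and to $\sigma\log(1/\delta)/(2\pi\delta)$ if they need not. The constant $\sigma$ is the same in both cases and solves an extremal problem for entire functions of exponential type.

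## 1. Introduction

In neuroimaging, one network is measured for each subject, and the object of interest is a network that describes the whole population. Le, Levin and Levina [9] model the measured networks as copies of one binary network, corrupted by false positive and false negative edges. Their EM algorithm pools information across edges. It relies on two assumptions: the error rates have the same block structure as the network, and they are the same for all subjects. Artifacts such as head motion need not respect either assumption, and may create apparent communities of their own. In this paper we ask how many subjects it takes to distinguish the structure of the network from that of the noise.

Let $A$ be the adjacency matrix of an undirected network on $n$ nodes, without loops. We observe networks $A^{(1)},\dots,A^{(N)}$ whose entries above the diagonal are independent given $A$, with

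$$
A^{(m)}_{ij}\sim\begin{cases}\mathrm{Bernoulli}(1-Q^{(m)}_{ij}),&A_{ij}=1,\\ \mathrm{Bernoulli}(P^{(m)}_{ij}),&A_{ij}=0.\end{cases}
$$

The error probabilities are unknown numbers in $[0,1/2-\delta]$, where $\delta$ is known. This is the bounded noise condition of classification theory [14]. We call the noise *common* if $P^{(m)}$ and $Q^{(m)}$ do not depend on $m$, and *individual* if they are unrestricted.

Our main result is that the problem is governed by one number,

$$
\lambda=\frac{2\delta N}{T},\qquad T=\begin{cases}\tau&\text{for common noise},\\ \tau+\pi^{-1}\log N&\text{for individual noise}.\end{cases}\tag{1.1}
$$

Here $\tau$ is an explicit quantity of order $\max\{1,\sqrt{N/\log n}\}$. The minimax error for estimating an arbitrary $A$ in spectral norm is asymptotic to $nL(\lambda)/2$, where $L$ is an approximation error studied by Eremenko and Yuditskii [5]. If $A$ has planted communities, they can be recovered exactly when $\lambda$ exceeds a constant $\sigma$. Below $\sigma$, no method beats random guessing. Thus the entire cost of letting error rates vary between subjects is the term $\pi^{-1}\log N$.

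Earlier work on replicated networks restricts the noise in other ways. Chang, Kolaczyk and Yao [2] estimate subgraph densities from three copies when the error rates are constant. Levin, Lodhia and Levina [12] let the noise depend on the edge and the subject, but require all copies to have the same mean, and they estimate that mean. In our model the means differ and are biased in unknown directions.

With common noise, the edge counts form a binomial mixture, and the closest results concern populations of coins. Tian, Kong and Valiant [16] and Vinayak et al. [19] showed that $n$ coins, each tossed $N$ times, determine the distribution of their biases at resolution $1/N$ or $(N\log n)^{-1/2}$, depending on the regime. Lin et al. [13], extending work of Zhang and Amini, obtained minimax rates for the fraction of biases above a threshold under a margin condition. Lee and Valiant [10] estimate this fraction under our gap condition, using adaptive tosses. The order of $\tau$ is therefore familiar, and what we add for common noise is the exact asymptotics in the network problem. These works all take the tosses of a coin to be identically distributed, so that polynomials in its bias have unbiased estimates. Under individual noise there is no single bias. Both our estimator and our lower bound need a different argument, and to our knowledge even the order of the answer is new.

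Several of our tools are borrowed. Unbiased estimation of an approximation to a nonsmooth function goes back to [11, 1], and the duality behind our lower bound is in the spirit of [4, 15]. Our clustering step combines the semidefinite relaxation of [7] with the leave-one-out refinement of [6]. Finally, the model can be read as a version of crowdsourcing [3] in which each worker has a separate accuracy on each item.

## 2. A single pair of nodes and the role of noise

We first describe what can be learned from one pair of nodes, and introduce the constants in our results.

### 2.1. Scores and their means

Fix a pair $(i,j)$. Put $S=S_{ij}=\sum_m A^{(m)}_{ij}$, $X_m=2A^{(m)}_{ij}-1$ and $x_m=\mathbb E X_m$. The vector $x$ ranges over a set $\mathcal X_+$ if $A_{ij}=1$, and over $\mathcal X_-=-\mathcal X_+$ if $A_{ij}=0$. For individual noise $\mathcal X_+=[2\delta,1]^N$. For common noise $\mathcal X_+$ is the diagonal of this cube.

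A *score* is a function $\psi:\{0,\dots,N\}\to\mathbb R$. Its mean $\Psi(x)=\mathbb E_x\psi(S)$ is affine in each coordinate of $x\in[-1,1]^N$. We use two restrictions of $\Psi$. The first is

$$
f(x)=\Psi(x,\dots,x)=\sum_{j=0}^N\psi(j)\binom Nj\Big(\frac{1+x}2\Big)^j\Big(\frac{1-x}2\Big)^{N-j}.\tag{2.1}
$$

Every real polynomial of degree at most $N$ arises in this way from exactly one score. The second, denoted $h(k)$ for integers $|k|\le N$, is the value of $\Psi$ when $|k|$ coordinates equal $\operatorname{sgn}k$ and the others are zero.

A random sign with mean $x_m\ge0$ can be generated by taking $+1$ with probability $x_m$ and a fair sign otherwise. Hence for $x\in[0,1]^N$,

$$
\Psi(\pm x)=\mathbb E\,h(\pm V),\tag{2.2}
$$

where $V$ is a sum of independent $\mathrm{Bernoulli}(x_m)$ variables.

### 2.2. The asymptotic regime

For $0\le s\le1$, let

$$
I(s)=\sup_{g\ge0}\,(sg-\log\cosh g)=\tfrac{1+s}2\log(1+s)+\tfrac{1-s}2\log(1-s).
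$$

This function is convex and satisfies $s^2/2\le I(s)\le s^2$. Define

$$
\tau=\min\{t\ge1:\ 2N\,I(1/t)\le\log n\}.
$$

Then $\tau=1$ if $n\ge4^N$, and $\tau\sim\sqrt{N/\log n}$ if $\log n=o(N)$. With $T$ as in (1.1), we consider sequences $(n,N,\delta)$ such that

$$
n,N\to\infty,\qquad \log N=o(\log n),\qquad 2\delta N/T\to\lambda\in(0,\infty).\tag{2.3}
$$

In this regime $T=o(\sqrt N)$, so $N\delta^2\to0$. In the worst case, therefore, no single edge can be decided better than by chance.

### 2.3. The limiting extremal problem

Let $\mathcal B$ be the class of entire functions of exponential type at most one that are real and bounded on $\mathbb R$. By the Paley–Wiener theorem, these are the bounded real functions with spectrum in $[-1,1]$. They satisfy $|F(z)|\le\|F\|_\infty e^{|\operatorname{Im}z|}$ and Bernstein's inequality $\|F'\|_\infty\le\|F\|_\infty$. Put

$$
L(\lambda)=\inf_{F\in\mathcal B}\ \sup_{|y|\ge\lambda}|F(y)-\operatorname{sgn}y|.
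$$

By [5, Theorems 2 and 3], $L$ is continuous and strictly decreasing, with values in $(0,1)$, and $L(\lambda)\sim\sqrt{2/(\pi\lambda)}\,e^{-\lambda}$ as $\lambda\to\infty$.

Fix $0<b<a<1$. For $F\in\mathcal B$, let $\alpha_\pm$ and $\beta_\pm$ be its infimum and supremum on $\pm[\lambda,\infty)$. We say that $F$ *separates at* $\lambda$ if it is not constant and

$$
\Delta:=a\alpha_++(1-a)\alpha_--b\beta_+-(1-b)\beta_-\ge0.\tag{2.4}
$$

Let $\sigma(a,b)$ be the infimum of those $\lambda>0$ at which some $F\in\mathcal B$ separates. The following lemma is proved in Appendix A.

**Lemma 2.1** (The critical constant). *We have $0<\sigma(a,b)<\infty$. If $a+b=1$, then $\sigma(a,b)=L^{-1}(a-b)$.*

## 3. The estimation algorithm

We replace each count $S_{ij}$ by a score whose mean changes rapidly between $\mathcal X_-$ and $\mathcal X_+$ and varies little on each set. The scores take large values, but these average out over a row provided they are well below $\sqrt n$.

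### 3.1. Constructing the scores

Call a real function $G$ a *profile* if $G'(y)=\int\varphi(\omega)e^{i\omega y}\,d\omega$ for a smooth $\varphi$ with compact support in $(-1,1)$. In this subsection, $C$ denotes constants that depend only on $G$. The proofs are in Appendix A.

**Lemma 3.1** (Scores for common noise). *For every profile $G$ and $1\le\Lambda\le N$, there is a score with*

$$
\max_{|x|\le1}|f(x)-G(\Lambda\arcsin x)|\le C/\Lambda,\qquad \|\psi\|_\infty\le CN\,e^{NI(\Lambda/N)}.
$$

For individual noise we must control $\Psi$ on two whole cubes. By (2.2), it is enough to control $h$. Let $\rho\ge1$ and $R\ge\rho+\pi^{-1}\log N$, and let $M$ be the smallest even integer with $M\ge e^{\pi R}$. Let $\kappa$ be the convolution of the standard normal density with $\kappa_0(t)=\varphi(R/t)/(it)$, where $\kappa_0(0)=0$. Define

$$
\psi(j)=G(0)+\operatorname{Re}\int_{\mathbb R}\Big[\Big(1+\frac it\Big)^{j}\Big(1-\frac it\Big)^{N-j}-1\Big]\tanh^M\Big(\frac{\pi t}2\Big)\,\kappa(t)\,dt.\tag{3.1}
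$$

The hyperbolic tangent cancels the pole at zero. We can therefore compute the mean of the score on the line $\operatorname{Im}t=-1/2$ for edges, and on $\operatorname{Im}t=1/2$ for non-edges. On these lines the hyperbolic tangent has modulus one.

**Lemma 3.2** (Scores for individual noise). *The score (3.1) satisfies*

$$
\max_{|k|\le N}|h(k)-G(k/R)|\le C/R,\qquad \|\psi\|_\infty\le CN\,e^{N/(2\rho^2)}.
$$

### 3.2. Estimating the network and its communities

Given a score, let $Y_{ij}=\psi(S_{ij})$ for $i\ne j$, and $Y_{ii}=0$. To estimate $A$, we use a profile close to the sign function and set

$$
\hat A_{ij}=(1+Y_{ij})/2\quad(i\neq j),\qquad \hat A_{ii}=0.\tag{3.2}
$$

To estimate $K$ communities, we use a score whose mean is positive within communities and negative between them, and proceed as follows.

1. For each node $i$, find a matrix $Z^{(i)}$ that maximizes $\sum_{j,l\ne i}Y_{jl}Z_{jl}$ over positive semidefinite matrices with entries in $[0,1]$, indexed by the nodes other than $i$.
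2. Set $U_i=\{j\ne i:\ \sum_{l\ne i}Y_{il}Z^{(i)}_{lj}>0\}$.
3. Join $i$ and $j$ if $|U_i\cap U_j|\ge n/(2K)$, and return the connected components.

### 3.3. Theoretical guarantees

Both theorems below hold in either noise model, with the corresponding value of $T$. We write $\|\cdot\|$ for the spectral norm. The proofs are in Appendix C.

**Theorem 3.3** (Minimax error for the network). *Under (2.3),*

$$
\inf_{\hat A}\ \sup_{A,\,(P^{(m)},Q^{(m)})}\ \frac1n\,\mathbb E\|\hat A-A\|\ \longrightarrow\ \frac{L(\lambda)}2 .
$$

*The infimum is over all estimators with values in the real symmetric matrices with zero diagonal. Estimators of the form (3.2) attain the limit.*

For the next result, fix $K\ge2$ and $0<b<a<1$. The labels $c_1,\dots,c_n$ are independent and uniform on $\{1,\dots,K\}$. Given $c$, edges appear independently, with probability $a$ within communities and $b$ between them. The noise matrices may be random and may depend on $c$, provided they are independent of $A$ given $c$.

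**Theorem 3.4** (Sharp threshold for the communities). *Assume (2.3).*

1. *If $\lambda>\sigma(a,b)$, there are scores for which the algorithm of Section 3.2 recovers the communities exactly with probability tending to one, uniformly over the noise.*
2. *If $\lambda<\sigma(a,b)$, there is a choice of noise under which the following holds for every estimator and every $\varepsilon>0$. With probability tending to one, the fraction of correct labels is at most $1/K+\varepsilon$, even after the best permutation of the labels.*

We can also let $n\to\infty$ first. Let $N_*(\delta)$ be the smallest fixed $N$ for which exact recovery is possible, uniformly over the noise, as $n\to\infty$.

**Corollary 3.5** (Number of realizations). *As $\delta\to0$,*

$$
N_*(\delta)\sim\frac{\sigma(a,b)}{2\delta}\ \text{ for common noise},\qquad N_*(\delta)\sim\frac{\sigma(a,b)}{2\pi\delta}\log\frac1\delta\ \text{ for individual noise}.
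$$

For smaller networks, the term $\tau$ dominates. If $\log(1/\delta)\ll\log n\ll1/(\delta\log(1/\delta))$, the threshold is $N\sim\sigma(a,b)^2/(4\delta^2\log n)$ in both models. In that range, variation between subjects costs nothing to first order.

**Remark 3.6.** The majority vote $\mathbf 1\{S_{ij}\ge N/2\}$, which initializes the algorithm of [9], can fail throughout (2.3). Consider a pair with edge probability $w\in\{a,b\}$. As its error rates vary, the probability of a positive vote ranges from $w/2+o(1)$ to $(1+w)/2+o(1)$, so it can be made exactly $1/2$. Thus even common, block-constant noise can make the majority vote network independent of the labels.

## 4. Discussion

We have determined how many noisy realizations reveal the large-scale structure of a network when only an upper bound on the error rates is known. The logarithm for individual noise comes from the conformal map of a strip onto a disc, which compresses the part of the strip at distance $t$ by a factor of order $e^{-\pi t}$. The same effect is known as crowding in polynomial approximation [17].

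The results are asymptotic, and the gain over $\delta^{-2}$ is only logarithmic in $n$ until $n$ is very large. The estimate (3.2) is not a binary matrix, and it is meant for spectral and block-level inference. We have also kept $a$ and $b$ fixed and the errors independent. Sharp thresholds for sparse networks and for dependent errors remain open.

## Appendix A. Properties of the scores

For complex $x$, define $g(x)\ge0$ by $\cosh g(x)=(|1+x|+|1-x|)/2$. Then $g((w+w^{-1})/2)=\log|w|$ for $|w|\ge1$, and $g(\sin z)=|\operatorname{Im}z|$. We use two classical inequalities of Bernstein for a polynomial $f$ of degree $d$ with $|f|\le1$ on $[-1,1]$:

$$
|f(x)|\le e^{d\,g(x)}\quad(x\in\mathbb C),\qquad |f'(x)|\le d/\sqrt{1-x^2}\quad(-1<x<1).\tag{A.1}
$$

### A.1. The extremal problem

*Proof of Lemma 2.1.* Rearranging (2.4) gives

$$
\Delta=(a-b)(\alpha_+-\beta_-)-b(\beta_+-\alpha_+)-(1-a)(\beta_--\alpha_-).\tag{A.2}
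$$

Let $F$ separate at $\lambda$, normalized so that $\inf F=-1$ and $\sup F=1$. Since $|F'|\le1$, its oscillation on $[-\lambda,\lambda]$ is at most $2\lambda$. In particular, $\alpha_+-\beta_-\le2\lambda$. By (A.2), its oscillation on each half-line is at most $C\lambda$, with $C=C(a,b)$. Hence $2\le(2+2C)\lambda$, and $\sigma>0$.

If $L(\lambda)<a-b$, any $F\in\mathcal B$ within $a-b$ of the sign function on $|y|\ge\lambda$ separates at $\lambda$. Thus $\sigma<\infty$, and $L(\lambda)\ge a-b$ for $\lambda<\sigma$.

Now let $a+b=1$ and $\lambda>\sigma$, and let $F$ separate at $\lambda$. By (A.2), $\alpha_+>\beta_-$. After an increasing affine change of $F$, the intervals $[\alpha_\pm,\beta_\pm]$ have midpoints $\pm1$ and half-lengths $e_\pm$. Condition (2.4) then reads $e_++e_-\le2(a-b)$. The odd part of $F$ shows that $L(\lambda)\le a-b$. By continuity, $L(\sigma)=a-b$. ∎

**Lemma A.1** (Regularization). *Let $F\in\mathcal B$ be nonconstant, with infima $\alpha_\pm$ and suprema $\beta_\pm$ on $\pm[\lambda_0,\infty)$. For every $\lambda_1>\lambda_0>0$, there is a profile $G$ that maps $\pm[\lambda_1,\infty)$ into a compact subset of $(\alpha_\pm,\beta_\pm)$.*

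*Proof.* Put $d=(\lambda_1-\lambda_0)/2$ and $\lambda'=\lambda_0+d$. Let $F_1(y)$ be the average of $F$ over $[y-d,y+d]$. Then $F_1\in\mathcal B$. Since $F$ is not constant on any interval, $F_1(y)\in(\alpha_\pm,\beta_\pm)$ for $\pm y\ge\lambda'$.

Let $\chi$ be the square of the characteristic function of a smooth even density with compact support in $(-1/2,1/2)$. It is a Schwartz function with $0\le\chi\le\chi(0)=1$. Let $H$ be the affine function of $\int_0^y\chi$ whose limits at $\pm\infty$ are the midpoints of $[\alpha_\pm,\beta_\pm]$. Put

$$
G_\varepsilon(y)=\chi(\varepsilon y)F_1(y)+(1-\chi(\varepsilon y))H(y).
$$

Choose $y_0>\lambda'$ such that $H(y)\in(\alpha_\pm,\beta_\pm)$ for $\pm y\ge y_0$. On these half-lines, $G_\varepsilon$ lies in the same open intervals and tends to their midpoints. On $\lambda'\le|y|\le y_0$, it converges uniformly to $F_1$ as $\varepsilon\to0$. So for small $\varepsilon$, it maps $\pm[\lambda',\infty)$ into a compact subset of $(\alpha_\pm,\beta_\pm)$.

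All derivatives of $F_1-H$ are bounded, so $G_\varepsilon'$ is a Schwartz function. Its spectrum is a compact subset of $(-1-\varepsilon,1+\varepsilon)$. Take $G(y)=G_\varepsilon(y/(1+\varepsilon))$, with $\varepsilon$ so small that $(1+\varepsilon)\lambda'\le\lambda_1$. ∎

### A.2. Common noise

*Proof of Lemma 3.1.* The function

$$
E(\theta)=G(\Lambda\theta)+G(\Lambda(\pi-\theta))-G(\infty)-G(-\infty)
$$

is a Schwartz function with spectrum in $(-\Lambda,\Lambda)$. By Poisson summation, $G(-\infty)+\sum_{l\in\mathbb Z}E(\theta+2\pi l)$ is a trigonometric polynomial of degree at most $\Lambda$. It is invariant under $\theta\mapsto\pi-\theta$, so it equals $f(\sin\theta)$ for a real polynomial $f$ of degree at most $\Lambda$.

Let $|\theta|\le\pi/2$. Then $G(-\infty)+E(\theta)=G(\Lambda\theta)+O(\Lambda^{-2})$, and the term with index $l\ne0$ is $O((\Lambda l)^{-2})$. This proves the first claim.

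Let $\psi$ be the score corresponding to $f$. For $x=(z-1)/(z+1)$, we have $\cosh g(x)=(1+|z|)/|1+z|$. By (2.1), (A.1) and the definition of $I$,

$$
\Big|\sum_j\psi(j)\binom Njz^j\Big|=|1+z|^N|f(x)|\le C|1+z|^Ne^{\Lambda g(x)}\le Ce^{NI(\Lambda/N)}(1+|z|)^N.
$$

Cauchy's estimate gives $|\psi(j)|\binom Njr^j(1+r)^{-N}\le Ce^{NI(\Lambda/N)}$ for every $r>0$. The supremum over $r$ of the binomial probability on the left is at least $1/(N+1)$. ∎

### A.3. Individual noise

*Proof of Lemma 3.2.* The function $\kappa_0$ is smooth and vanishes on $[-R,R]$. It satisfies $|\kappa_0(t)|\le C/|t|$ and $|\kappa_0'(t)|\le C/t^2$, so $\|\kappa_0\|_\infty+\|\kappa_0'\|_1\le C/R$.

The normal density $\phi$ satisfies $\int\phi(v+is)\,dv=1$ and $|\phi(v+is)|\le e^{1/8}\phi(v)$ for $|s|\le1/2$. Hence $\kappa$ is entire, and for such $s$,

$$
|\kappa(r+is)|\le\frac{C}{1+|r|},\qquad \int|\kappa(r+is)-\kappa_0(r)|\,dr\le\|\kappa_0'\|_1\int|v\,\phi(v+is)|\,dv\le\frac CR.\tag{A.3}
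$$

*Size of the score.* For real $t$, the product in (3.1) has modulus $(1+t^{-2})^{N/2}$. For $|t|\ge\rho$, telescoping bounds the square bracket by $N|t|^{-1}e^{N/(2\rho^2)}$. By (A.3), this range contributes at most $CNe^{N/(2\rho^2)}$.

For $0<|t|\le\rho$, we claim that $(1+t^{-2})^{N/2}\tanh^M(\pi t/2)\le1$. Note that $M\ge Ne^{\pi\rho}\ge2N$. If $1/4\le|t|\le\rho$, then

$$
\tanh^M(\pi t/2)\le\exp(-2Me^{-\pi|t|})\le e^{-2N}\le17^{-N/2}.
$$

If $|t|\le1/4$, then $(1+t^{-2})^{1/2}\tanh^2(\pi t/2)\le(\pi^2/4)|t|\sqrt{1+t^2}<1$. This proves the claim. The range $|t|\le\rho$ therefore contributes at most $4\rho\|\kappa_0\|_\infty\le C$.

*Mean of the score.* At $j=S$, the product in (3.1) is $\prod_m(1+iX_m/t)$. Its mean is $\prod_m(1+ix_m/t)$. Hence for $\pm k\ge0$,

$$
h(k)=G(0)+\operatorname{Re}\int\big[(1\pm i/t)^{|k|}-1\big]\tanh^M(\pi t/2)\,\kappa(t)\,dt.
$$

Since $M\ge N$, the integrand is analytic on $|\operatorname{Im}t|\le1/2$. It is $O(|t|^{-2})$ at infinity, so we may move the contour to $t=r\mp i/2$. On that line,

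$$
(1\pm i/t)^{|k|}=e^{ik\theta(r)},\qquad \theta(r)=2\arctan\frac1{2r}.
$$

There we also have $|\tanh(\pi t/2)|=1$ and $|\cosh(\pi t/2)|^2=\frac12\cosh\pi r$. Thus

$$
|\tanh^M(\pi t/2)-1|\le\tfrac M2\,|\tanh^2(\pi t/2)-1|\le2Me^{-\pi|r|}.
$$

The integral of this bound against $|\kappa_0|$ is at most $C/R$. Together with (A.3), this gives, uniformly in $k$,

$$
h(k)=G(0)+\operatorname{Re}\int(e^{ik\theta(r)}-1)\,\kappa_0(r)\,dr+O(1/R).\tag{A.4}
$$

On the other hand, $G(k/R)-G(0)=\int(e^{ik\theta}-1)\varphi(R\theta)(i\theta)^{-1}d\theta$. The substitution $\theta=\theta(r)$ turns this into

$$
G(k/R)-G(0)=\int(e^{ik\theta(r)}-1)\,\kappa_1(r)\,dr,\qquad \kappa_1(r)=\frac{\varphi(R\theta(r))}{i\theta(r)(r^2+1/4)}.
$$

Both $\kappa_0$ and $\kappa_1$ vanish for $|r|\le R/2$. Elsewhere $\theta(r)=1/r+O(|r|^{-3})$, so $|\kappa_1(r)-\kappa_0(r)|\le C|r|^{-3}$. Hence $\|\kappa_1-\kappa_0\|_1\le C/R^2$, and comparison with (A.4) completes the proof. ∎

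**Lemma A.2** (Attainable means). *Assume (2.3), and let $F$, $\alpha_\pm$, $\beta_\pm$ be as in Lemma A.1, with $\lambda_0<\lambda$. There are $\varepsilon_0>0$ and compact intervals $J_\pm\subset(\alpha_\pm,\beta_\pm)$ such that, for all large $n$, some score satisfies $\|\psi\|_\infty\le n^{1/2-\varepsilon_0}$ and $\Psi(\mathcal X_\pm)\subset J_\pm$.*

*Proof.* Choose $\lambda_1>\lambda_0$ and $\varepsilon>0$ with $(1+\varepsilon)\lambda_1<\lambda$, and take $G$ from Lemma A.1.

For common noise, apply Lemma 3.1 with $\Lambda=N/((1+\varepsilon)\tau)\to\infty$. For large $n$, we have $\Lambda\arcsin x\ge\lambda_1$ whenever $x\ge2\delta$.

For individual noise, apply Lemma 3.2 with $\rho=(1+\varepsilon)\tau$ and $R=(1+\varepsilon)T\to\infty$. For $x\in\mathcal X_+$, the variable $V$ in (2.2) stochastically dominates $\mathrm{Binomial}(N,2\delta)$, whose mean is asymptotic to $\lambda T\to\infty$. So $V/R\ge\lambda_1$ with probability tending to one, uniformly in $x$.

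Since $G$ is bounded, in both cases $\Psi(\mathcal X_\pm)$ lies within $o(1)$ of the interval $G(\pm[\lambda_1,\infty))$. This gives $J_\pm$. Finally, convexity of $I$ and $I(s)\ge s^2/2$ give, in both cases,

$$
\|\psi\|_\infty\le CN\exp\Big(\frac{NI(1/\tau)}{1+\varepsilon}\Big)\le CN\,n^{1/(2+2\varepsilon)},
$$

and $N=n^{o(1)}$. ∎

## Appendix B. Optimality of the scores

We first show that the mean of a score cannot vary on a finer scale than the one attained above. We then use duality to construct unfavorable noise.

### B.1. Limits of rescaled means

**Lemma B.1** (Limits have exponential type one). *Assume (2.3). Consider scores such that $\|\psi\|_\infty\le4N^2\sqrt n$, $|f|\le1$ on $[-1,1]$, and $|\Psi|\le1$ on $\mathcal X_+\cup\mathcal X_-$. Along a subsequence, $f(Ty/N)$ converges locally uniformly in $y\in\mathbb R$ to a function in $\mathcal B$.*

*Proof.* *Step 1: growth of $f$.* We claim that

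$$
|f(x)|\le\exp\big((1+o(1))Ng(x)/\tau\big)\qquad\text{whenever } g(x)\le1/\tau.\tag{B.1}
$$

If $\tau=1$, this follows from (A.1). If $\tau>1$, then $2NI(1/\tau)=\log n$, so $\log\|\psi\|_\infty\le(1+o(1))NI(1/\tau)$. By (2.1), $|f(x)|\le\|\psi\|_\infty\cosh^Ng(x)$. At $g_0=\operatorname{artanh}(1/\tau)\ge1/\tau$ we have $I(1/\tau)+\log\cosh g_0=g_0/\tau$, so the bound in (B.1) holds when $g(x)=g_0$. It also holds when $g(x)=0$. Hadamard's three circles theorem, applied to $f((w+w^{-1})/2)$, gives it at all levels in between.

*Step 2: the case $T/\tau\to1$.* By (B.1),

$$
|f(\sin(\tau z/N))|\le e^{(1+o(1))|\operatorname{Im}z|}\qquad\text{for }|\operatorname{Im}z|\le N/\tau^2.
$$

Since $N/\tau^2\to\infty$, Montel's theorem gives a subsequential limit in $\mathcal B$. If $T/\tau\to1$, then $(N/\tau)\arcsin(Ty/N)\to y$ locally uniformly, and the lemma follows. This covers common noise.

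Passing to a subsequence, we may now assume that the noise is individual and that $\tau=O(\log N)$. Then $T\to\infty$, and both $T$ and $\delta N$ are $O(\log N)$.

*Step 3: Poissonization.* An affine function that is bounded by one at $2\delta$ and at $1$ is bounded by $(1+2\delta)/(1-2\delta)$ at $0$. Applying this to each coordinate of $\Psi(x)$ and $\Psi(-x)$ gives $|h(k)|\le e^{O(\delta N)}\le N^C$. Define a continuous integrable function by

$$
u(\pm y)=\sum_{k=0}^Nh(\pm k)\,\frac{e^{-y}y^k}{k!}\qquad(y\ge0).
$$

Let $\Gamma$ have density $r^Ne^{-r}/N!$ on $(0,\infty)$. Direct integration shows that

$$
\mathbb E\Big[\binom Nk\Big(\frac y\Gamma\Big)^k\Big(1-\frac y\Gamma\Big)^{N-k}\mathbf 1\{\Gamma>y\}\Big]=\frac{e^{-y}y^k}{k!}.
$$

By (2.2), it follows that

$$
u(y)=\mathbb E\big[f(y/\Gamma)\,\mathbf 1\{\Gamma>|y|\}\big]\qquad(y\in\mathbb R).\tag{B.2}
$$

In particular, $|u|\le1$. With probability tending to one, $|\Gamma-N|\le N^{2/3}$. Also $|f'|\le2N$ on $[-1/2,1/2]$ by (A.1). Therefore

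$$
u(Ty)-f(Ty/N)\to0\quad\text{locally uniformly in } y.\tag{B.3}
$$

Let $D(t)=\int u(y)e^{iy/t}dy$ be the Fourier transform of $u$ at frequency $1/t$. The definition of $u$ and (B.2) give two formulas for real $t\ne0$:

$$
D(t)=\sum_{k=0}^N\Big[h(k)\Big(\frac t{t-i}\Big)^{k+1}+h(-k)\Big(\frac t{t+i}\Big)^{k+1}\Big]=(N+1)\int_{-1}^1\frac{f(x)\,dx}{(1-ix/t)^{N+2}}.\tag{B.4}
$$

On the strip $|\operatorname{Im}t|\le1/2$ we have $|t|\le|t\pm i|$. The first formula thus extends $D$ analytically to this strip, with $|D|\le N^C$ for a larger $C$.

*Step 4: $D$ is small on a segment.* Fix $\varepsilon\in(0,1/2)$, and put $t_0=(1-\varepsilon)\tau$ and $g_1=T^{-2}$. Let $0<t\le t_0$. For large $n$, we have $2tg_1\le1$ and $g_1\le1/\tau$.

The only pole of the integrand in (B.4) is at $x=-it$. We replace $[-1,1]$ by the half-ellipse

$$
x=\cosh g_1\cos\theta+i\sinh g_1\sin\theta,\qquad 0\le\theta\le\pi,
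$$

together with the real segments that join its ends to $\pm1$. On the half-ellipse,

$$
|1-ix/t|^2=\frac{(t+\operatorname{Im}x)^2+(\operatorname{Re}x)^2}{t^2}\ge1+\frac{2tg_1\sin\theta+\cos^2\theta}{t^2}\ge1+\frac{2g_1}t.
$$

The same lower bound holds on the two segments, where $|x|\ge1$. By (B.1),

$$
|D(t)|\le CN\,e^{(1+o(1))Ng_1/\tau}\Big(\frac t{2g_1}\Big)^2\Big(1+\frac{2g_1}{t_0}\Big)^{-(N-2)/2}\le CNT^4\,t^2e^{-\varepsilon N/T^3}
$$

for large $n$. The second inequality uses $g_1/t_0\to0$ and $1/t_0-1/\tau=\varepsilon/((1-\varepsilon)\tau)$. Since $T=O(\log N)$ and $D(-t)=\overline{D(t)}$, we conclude that for large $n$,

$$
|D(t)|\le\min\{1,t^2\}\exp(-N^{1-\varepsilon/2})\qquad(-t_0\le t\le t_0).\tag{B.5}
$$

*Step 5: the bound propagates along the strip.* The map $w=\tanh(\pi(t-t_0)/2)$ takes the open strip conformally onto the unit disc. Since $t_0\ge1/2$, the image of $[-t_0,t_0]$ contains $[-1/2,0]$.

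Consider the harmonic measure of $[-1/2,0]$ in the disc slit along this segment. At a point $w\in(0,1)$, it is at least $c_0(1-w)$ for an absolute constant $c_0>0$. Indeed, it is bounded below on $|w|\le3/4$, and by the minimum principle it dominates a multiple of $\log(1/|w|)$ on $3/4\le|w|<1$.

For real $t>t_0$ we have $1-w\ge e^{-\pi(t-t_0)}$. The maximum principle for the subharmonic function $\log|D|$ now gives

$$
\log|D(t)|\le C\log N-c_0N^{1-\varepsilon/2}e^{-\pi(t-t_0)}.
$$

If $t\le(1-\varepsilon)T=t_0+(1-\varepsilon)\pi^{-1}\log N$, the right side is at most $C\log N-c_0N^{\varepsilon/2}$. Combining this with (B.5), we obtain

$$
\int_{|t|\le(1-\varepsilon)T}|D(t)|\,t^{-2}\,dt\to0.
$$

*Step 6: conclusion.* The last integral is the $L^1$ norm of the Fourier transform of $u$ over frequencies of modulus at least $1/((1-\varepsilon)T)$. By Fourier inversion, $u(Ty)=F_{n,\varepsilon}(y)+o(1)$ uniformly on $\mathbb R$, where $F_{n,\varepsilon}$ is real and has spectrum in $|\omega|\le1/(1-\varepsilon)$. Hence

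$$
|F_{n,\varepsilon}(z)|\le(1+o(1))\,e^{|\operatorname{Im}z|/(1-\varepsilon)}.
$$

By Montel's theorem and (B.3), a subsequence of $f(Ty/N)$ converges locally uniformly to an entire function $F$. Along this subsequence, $F_{n,\varepsilon}\to F$ on $\mathbb R$ for every $\varepsilon$, and therefore on $\mathbb C$ by Vitali's theorem. Letting $\varepsilon\to0$ shows that $F\in\mathcal B$. ∎

### B.2. Unfavorable noise

Let $\mathcal P_\pm$ be the convex hull of the laws of $S$ for $x\in\mathcal X_\pm$, and put $\mathcal C_w=w\mathcal P_++(1-w)\mathcal P_-$. This compact convex set consists of the possible laws of $S$ when the edge probability is $w$ and the error rates are random.

**Lemma B.2** (Nearly equal laws). *Assume (2.3) with $\lambda<\sigma(a,b)$, and let $a_n\to a$ and $b_n\to b$. For large $n$, the $\ell_1$ distance between $\mathcal C_{a_n}$ and $\mathcal C_{b_n}$ is less than $N^{-2}n^{-1/2}$.*

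*Proof.* Suppose that this fails along a subsequence. For a score, let $\alpha_\pm^n$ and $\beta^n_\pm$ be the minimum and maximum of $\Psi$ on $\mathcal X_\pm$. Define $\Delta_n$ from these numbers and $a_n,b_n$ as in (2.4). By separation of convex sets, some score has $\|\psi\|_\infty\le N^2\sqrt n$ and $\Delta_n\ge1$.

Let $\mathcal X$ be the union of $\mathcal X_+$, $\mathcal X_-$ and the diagonal of $[-1,1]^N$. Put $B=\max_{\mathcal X}|\Psi-f(0)|$. Since $\Delta_n\ge1$, we have $B\ge1/2$. Replace $\psi$ by $(\psi-f(0))/B$. Now $\Delta_n\ge0$, $f(0)=0$ and $\max_{\mathcal X}|\Psi|=1$, and Lemma B.1 applies.

Along a further subsequence, $f(Ty/N)\to F(y)$ with $F\in\mathcal B$, and $\alpha_\pm^n,\beta_\pm^n$ converge. If $y>\lambda$, then $Ty/N\in[2\delta,1]$ for large $n$, so $F(\pm y)\in[\lim\alpha_\pm^n,\lim\beta_\pm^n]$. Thus $F$ satisfies (2.4) at $\lambda$. Since $\lambda<\sigma(a,b)$, it is constant, and so $F\equiv0$.

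It follows that $f\to0$ uniformly on $[-2\delta,2\delta]$. Hence $\alpha_+^n-\beta_-^n\le f(2\delta)-f(-2\delta)\to0$. By (A.2) and $\Delta_n\ge0$, both oscillations $\beta_\pm^n-\alpha_\pm^n$ tend to zero. As $f(\pm2\delta)\in[\alpha^n_\pm,\beta^n_\pm]$, we get $\Psi\to0$ uniformly on $\mathcal X$. This contradicts $\max_{\mathcal X}|\Psi|=1$. ∎

**Lemma B.3** (Hiding the labels). *In the setting of Theorem 3.4, let $\lambda<\sigma(a,b)$. There is a choice of noise for which the mutual information between the labels and the data is $o(n)$.*

*Proof.* For $0\le j\le N$, let $p_j$ be a point of $[0,1/2-\delta]\cup[1/2+\delta,1]$ nearest to $j/N$. The law $\mathrm{Binomial}(N,p_j)$ gives $j$ probability at least $e^{-CN\delta^2}/(N+1)$. The average $\mu_0$ of these laws belongs to $\mathcal C_w$ for some $w\in[0,1]$. Since $N\delta^2\to0$, each of its atoms has mass at least $1/(CN^2)$.

Define $a_n$ and $b_n$ by $(1-1/N)a_n+w/N=a$ and $(1-1/N)b_n+w/N=b$. Lemma B.2 gives $\mu'\in\mathcal C_{a_n}$ and $\nu'\in\mathcal C_{b_n}$ with $\|\mu'-\nu'\|_1\le N^{-2}n^{-1/2}$. Put

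$$
\mu=(1-1/N)\mu'+\mu_0/N\in\mathcal C_a,\qquad \nu=(1-1/N)\nu'+\mu_0/N\in\mathcal C_b.
$$

Then

$$
\mathrm{KL}(\mu\,\|\,\nu)\le\sum_j\frac{(\mu_j-\nu_j)^2}{\nu_j}\le CN^3\|\mu-\nu\|_1^2\le\frac C{Nn}.
$$

Given $c$, draw the error rates independently for each pair, using the mixtures that represent $\mu$ within communities and $\nu$ between them. For individual noise, also permute the $N$ coordinates at random for each pair. The observations on a pair are then exchangeable, so $S_{ij}$ is sufficient. Comparing with the law under which all counts are independent with distribution $\nu$, we bound the mutual information by $\binom n2\mathrm{KL}(\mu\,\|\,\nu)=O(n/N)$. ∎

## Appendix C. Proofs of the main results

We use three standard facts.

(i) If $W$ is symmetric with zero diagonal, and its entries above the diagonal are independent, centered and bounded by $B$, then $\mathbb E\|W\|\le CB\sqrt n$ [18, Section 4.4].

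(ii) If $H$ is symmetric with zero diagonal, $\|H\|\le n$, and $z$ is uniform on $\{\pm1\}^n$, then $\mathbb P(z^{\mathsf T}Hz\ge\varepsilon n^2)\le2e^{-\varepsilon^2n/C}$ for $0<\varepsilon<1$. This is the Hanson–Wright inequality [18, Section 6.2], with $\|H\|_F^2\le n^3$.

(iii) Let $\mathbb P_0$ be the product of the marginal laws of the labels and the data. By the data processing inequality, every event $\mathcal E$ satisfies $\mathbb P(\mathcal E)\log(1/\mathbb P_0(\mathcal E))\le\mathrm{MI}+\log2$, where $\mathrm{MI}$ is the mutual information. Under the noise of Lemma B.3, events that are exponentially unlikely in $n$ under $\mathbb P_0$ thus have probability tending to zero.

*Proof of Theorem 3.3.* *Upper bound.* Fix $r\in(L(\lambda),1)$. By continuity of $L$, there are $\lambda_0<\lambda$ and $F\in\mathcal B$ with $|F(y)-\operatorname{sgn}y|\le r$ for $|y|\ge\lambda_0$. Use the score from Lemma A.2 in (3.2). Every entry of $\mathbb E\hat A-A$ is at most $r/2$ in absolute value, so $\|\mathbb E\hat A-A\|\le nr/2$. By (i), $\mathbb E\|\hat A-\mathbb E\hat A\|\le Cn^{1-\varepsilon_0}$. Now let $r\downarrow L(\lambda)$.

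*Lower bound.* Fix $r\in(0,L(\lambda))$ and take $K=2$, $a=(1+r)/2$ and $b=(1-r)/2$. By Lemma 2.1, $\lambda<\sigma(a,b)$. Draw $A$ from the community model and the noise from Lemma B.3. Encode the labels as $z\in\{\pm1\}^n$, and let $A_0$ have zero diagonal and all other entries $1/2$. By Chebyshev's inequality, $z^{\mathsf T}(A-A_0)z/n^2\to r/2$ in probability.

Given any estimator, put $H=\hat A-A_0$. If $\|H\|>n$, then $\|\hat A-A\|\ge n/2$, because $\|A-A_0\|\le n/2$. By (ii) and (iii), the event $\{\|H\|\le n,\ z^{\mathsf T}Hz\ge\varepsilon n^2\}$ has probability tending to zero. Since $\|\hat A-A\|\ge z^{\mathsf T}(A-A_0-H)z/n$, we get $\|\hat A-A\|\ge(r/2-2\varepsilon)n$ with probability tending to one. The worst-case risk is at least the average risk. Let $\varepsilon\downarrow0$ and $r\uparrow L(\lambda)$. ∎

*Proof of Theorem 3.4.* *Part 1.* Take a function that separates at some $\lambda_0<\lambda$, and apply Lemma A.2. Condition on the labels and the noise matrices. We may assume that every community has at least $2n/(3K)$ nodes.

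The intervals $J_\pm$ lie strictly inside $(\alpha_\pm,\beta_\pm)$. By (2.4), after subtracting a constant from the score, we therefore have $\mathbb EY_{ij}\ge\gamma$ within communities and $\mathbb EY_{ij}\le-\gamma$ between them, for a constant $\gamma>0$ and all $i\neq j$. Also $|\mathbb EY_{ij}|\le C$ and $|Y_{ij}|\le2n^{1/2-\varepsilon_0}$.

The matrix $Z^*_{jl}=\mathbf 1\{c_j=c_l\}$ is feasible in step 1 of the algorithm, and all feasible matrices have nuclear norm at most $n$. Optimality of $Z^{(i)}$ gives, for every $i$,

$$
\gamma\sum_{j\ne l}|Z^{(i)}_{jl}-Z^*_{jl}|\le\langle\mathbb EY,Z^*-Z^{(i)}\rangle\le\langle Y-\mathbb EY,Z^{(i)}-Z^*\rangle\le2n\|Y-\mathbb EY\|,
$$

where the sum and the inner products omit node $i$. By (i), the right side is $o(n^2)$ with probability tending to one. On this event, uniformly in $i$, all but $o(n)$ columns of $Z^{(i)}$ are within $o(n)$ in $\ell_1$ of the corresponding columns of $Z^*$. For such a column $j$, the sum $\sum_l(\mathbb EY_{il})Z^{(i)}_{lj}$ is at least $\gamma n/(2K)$ if $c_j=c_i$, and at most $-\gamma n/(2K)$ otherwise.

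Row $i$ of $Y$ is independent of $Z^{(i)}$. By Hoeffding's inequality and a union bound,

$$
\max_{i\neq j}\Big|\sum_{l\neq i}(Y_{il}-\mathbb EY_{il})Z^{(i)}_{lj}\Big|\le\frac{\gamma n}{4K}
$$

with probability at least $1-2n^2\exp(-n^{2\varepsilon_0}/C)$. Thus every $U_i$ differs from the community of $i$ in $o(n)$ nodes, and step 3 returns the true partition.

*Part 2.* Use the noise of Lemma B.3. Under $\mathbb P_0$, Hoeffding's inequality bounds the probability that more than a fraction $1/K+\varepsilon$ of the labels is correct, for some permutation, by $K!\,e^{-2\varepsilon^2n}$. Apply (iii). ∎

*Proof of Corollary 3.5.* For fixed $N$ and $\delta$, exact recovery is possible if and only if $\mathcal C_a\cap\mathcal C_b=\emptyset$. Indeed, disjoint sets are strictly separated by a fixed score, and the proof of part 1 above applies. If the sets meet, the noise construction in Lemma B.3 with $\mu=\nu$ makes the data independent of the labels. Recoverability is also monotone in $N$, since a realization can be discarded.

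Fix $\lambda>0$ and let $\delta\to0$. Take $N=\lceil\lambda/(2\delta)\rceil$ for common noise, and $N=\lceil\lambda\log(1/\delta)/(2\pi\delta)\rceil$ for individual noise. For any choice of $n\ge4^N$, we have $\tau=1$ and (2.3) holds.

If $\lambda>\sigma(a,b)$, Lemma A.2 applied to a separating function shows that $\mathcal C_a$ and $\mathcal C_b$ are disjoint for small $\delta$. If $\lambda<\sigma(a,b)$, suppose that they are disjoint along a sequence $\delta\to0$. Their distance does not depend on $n$, so we can choose each $n$ so large that the distance exceeds $N^{-2}n^{-1/2}$. This contradicts Lemma B.2. Letting $\lambda$ tend to $\sigma(a,b)$ from each side completes the proof. ∎
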